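\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{When Does Manifold Moving Least-Squares (MMLS) Exceed Its Approximation Order?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
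The Manifold Moving Least-Squares projection of degree $m$ recovers a closed $d$-dimensional submanifold $\MM\subset\RR^n$ from samples of fill distance $h$ with error $\OO(h^{m+1})$. We ask when it does better. For the customary weight functions, we show that the answer depends only on the shape of $\MM$, and not on the placement of the samples. Write $\MM$ as a graph over each of its tangent spaces. If the Taylor term of degree $m+1$ is nonzero somewhere, then the error is comparable to $h^{m+1}$ for every sufficiently fine quasi-uniform sample. Otherwise it is $\OO(h^{m+2})$ for every such sample. The second case forces $\MM$ to be analytic and to span fewer than $\binom{m+d}{d}$ dimensions. For $m=2$ it occurs precisely for products of symmetric R-spaces, such as spheres, rotation groups and Grassmannians, and the order is then exactly four. Among hypersurfaces, none gains an order for $m=3$, and for $m=4$ only the round spheres and one sequence of non-circular plane curves do. In higher codimension there are non-symmetric examples for every even $m\ge4$.
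\end{abstract}

\noindent\textbf{keywords:} Manifold approximation, Moving Least-Squares, Saturation, Superconvergence, Symmetric submanifolds

\section{Introduction}

High dimensional data are often modeled as samples of a low dimensional manifold, and many algorithms begin by recovering this manifold from the samples. Such algorithms are compared by their approximation order, and they are usually tested on a few familiar shapes. To interpret either the order or the tests, one needs to know whether the proven rate is the true one, and whether the familiar shapes behave like all others.

For functions, a standard tool is the Moving Least-Squares (MLS) method \cite{LS81}, which has order $m+1$ when it uses polynomials of degree $m$ \cite{Levin98,Wendland,Mirzaei}. Levin adapted it to hypersurfaces \cite{Levin04}, and Sober and Levin to submanifolds of any codimension \cite{SL}. Their Manifold Moving Least-Squares (MMLS) projection fits an affine space to the nearby samples, and then a polynomial graph over that space. Its Hausdorff error is $\OO(h^{m+1})$, where $h$ is the fill distance. Later work treats functions over the manifold \cite{SAL}, the Riemannian metric \cite{SRD}, and MLS with random samples \cite{TAS}. All of these estimates are upper bounds. Lower bounds for manifold estimation are known in the minimax sense \cite{AL}, but they concern the worst member of a class and say nothing about a given manifold.

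MLS for functions is exact on polynomials of degree $m$. It is not clear which manifolds play this role for MMLS, since the coordinate system turns from point to point. An experiment in \cite{SL} suggests that some do. There, quadratic MMLS on a hemisphere is reported to have zero error, and this is attributed to the sphere being locally a quadratic polynomial. The sphere is not a polynomial graph, so the explanation cannot be taken literally, but it raises a question: \emph{for which manifolds, and which samples, is the MMLS error $o(h^{m+1})$?}

Saturation questions of this type have been studied for linear methods, for instance for shift-invariant spaces \cite{Ron} and kernel approximation \cite{Wenzel}. On a lattice, compactly supported radial functions are known to violate the Strang--Fix conditions \cite{Wu}. Parity effects have been observed as well. Hielscher and P\"oschl \cite{HP} use parity to reduce the ansatz space of MLS for functions on a known sphere. Hardering, Praetorius and Zavalani \cite{HPZ} show that surface elements of even degree gain accuracy in integrated quantities on symmetric meshes, while the pointwise errors keep their usual order. We know of no earlier lower bound for MMLS on a fixed manifold, and of no description of the manifolds on which it converges faster.

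In this work we answer the question for all $m$, $d$ and $n$ (Theorem \ref{thm:main}). Let $f_k$ be the term of degree $k$ in the Taylor expansion of $\MM$ over its tangent space. If $f_{m+1}$ is not identically zero on $\MM$, then the error is bounded above and below by multiples of $h^{m+1}\max|f_{m+1}|$, for \emph{every} sufficiently fine quasi-uniform sample. In particular, no choice of sampling pattern improves the order. If $f_{m+1}\equiv0$, then the error is $\OO(h^{m+2})$, again for every sample, and we call $\MM$ exceptional for the degree $m$. The proof does not need the uniqueness assumption of \cite{SL}.

We then study the exceptional manifolds. They span fewer than $\binom{m+d}{d}$ dimensions (Proposition \ref{prop:span}), so the order is exactly $m+1$ whenever the data fill many ambient dimensions. For $m=2$ they are the symmetric submanifolds classified by Ferus \cite{Ferus74,Ferus80} (Theorem \ref{thm:sym}). Thus, several common test cases are among the few manifolds on which quadratic MMLS has order four. We also list all exceptional hypersurfaces for $m\le4$ (Theorems \ref{thm:hyper} and \ref{thm:curves}). Besides spheres, the list contains one plane curve with $N$-fold symmetry for each $N\ge5$. In the remaining cases we give the criterion, necessary conditions and examples, but no complete list.

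Section \ref{sec:prelim} recalls MLS and MMLS and fixes the assumptions. Section \ref{sec:monge} introduces the forms $f_k$. The error analysis is carried out in Section \ref{sec:theory}, and the classification in Section \ref{sec:class}. We end with examples in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge1$, $1\le d<n$ and $\delta>0$ are fixed. We write $\Pi_m^d$ for the polynomials of degree at most $m$ on $\RR^d$, and $B_s(x)$ for an open ball. For a homogeneous polynomial $g$ with values in a Euclidean space, we put $|g|=\max_{\norm{x}=1}\norm{g(x)}$.

\subsection{MLS on a net}

When a quasi-uniform sample is magnified by $1/h$, it resembles a set of the following kind.

\begin{definition}
A \textbf{net} is a set $X=\{x_i\}\subset\RR^d$ whose points are at least $\delta$ apart, and such that $\dist(z,X)\le1$ for all $z\in\RR^d$.
\end{definition}

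We say that $\delta$-separated sets $X_j$ converge to $X$ if each point of $X$ is a limit of points of $X_j$, and each subsequential limit of such points lies in $X$. By a diagonal argument, every sequence of nets has a subsequence converging to a net.

Fix $s_0=s_0(m,d)\ge4$ such that every net has a $\Pi_m^d$-unisolvent subset in every open ball of radius $s_0$. To see that $s_0$ exists, dilate a fixed unisolvent set until moving its points by at most $1$ no longer affects unisolvence.

\subsubsection*{Weight Assumptions}
The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and of one of three types.
\begin{enumerate}
\item[(W1)] For some $s>s_0$, it is positive on $[0,s)$ and zero on $[s,\infty)$. It is $C^\infty$, and real analytic on $(0,s)$.
\item[(W2)] For some $s>s_0$, it is a positive polynomial on $[0,s)$ and zero on $[s,\infty)$.
\item[(W3)] $\phi(t)=e^{-t^2/s^2}$ for some $s>0$.
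\end{enumerate}
If $d=1$, we also require $x\mapsto\phi(|x|)$ to be analytic at $0$. This covers the usual bump functions, Wendland's functions when $d\ge2$, and the Gaussian used in the experiments of \cite{SL}.

\medskip
Let $\mathbf p(x)$ be the column vector of the monomials in $\Pi_m^d$, and put $w_i(z)=\phi(\norm{z-x_i})$. MLS fits a polynomial in $\Pi_m^d$ to the values $g(x_i)$ with the weights $w_i(z)$, and evaluates it at $z$. The result is $\sum_i a_i(z)g(x_i)$, where
\begin{equation}\label{eq:shape}
a_i(z)=w_i(z)\,\mathbf p(z)^T\Big(\sum_l w_l(z)\,\mathbf p(x_l)\mathbf p(x_l)^T\Big)^{-1}\mathbf p(x_i).
\end{equation}
We denote the error by
\[
\EE_X[g](z)=\sum_i a_i(z)g(x_i)-g(z).
\]
It vanishes for $g\in\Pi_m^d$. For any polynomial $g$ it is continuous in $(X,z)$, because separation and the decay of $\phi$ make the tails of all sums uniformly small.

\subsection{The MMLS projection}

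\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^n$ is a connected, closed, embedded $C^{m+1}$ submanifold of dimension $d$.
\item $R=\{r_i\}\subset\MM$ has fill distance $h=\max_{p\in\MM}\dist(p,R)$, and its points are at least $\delta h$ apart.
\item The weight function is $\theta(t)=\phi(t/h)$, with $\phi$ as in the Weight Assumptions.
\end{enumerate}
We regard the tangent and normal spaces $T_p$ and $N_p$ as linear subspaces of $\RR^n$. If $\tau>0$ is the reach of $\MM$, then by \cite[Theorem 4.18]{Federer}
\begin{equation}\label{eq:federer}
\dist(y-p,T_p)\le\norm{y-p}^2/(2\tau),\qquad p,y\in\MM.
\end{equation}
For an affine space $H$, let $\GG H$ be the parallel linear space. The projection of $p\in\MM$ is defined in \cite{SL} as follows.

\medskip\noindent\textbf{Step 1.} Minimize
\[
J(q,H)=\sum_i\dist(r_i,H)^2\,\theta(\norm{r_i-q})
\]
over $d$-dimensional affine spaces $H$ and points $q\in H$, subject to $p-q\perp H$, $\norm{q-p}\le\tau/2$ and $\dist(q,R)\le h$.

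\medskip\noindent\textbf{Step 2.} Let $u_i$ be the orthogonal projection of $r_i-q$ onto $\GG H$. Find the polynomial map $\pi:\GG H\to\RR^n$ of degree at most $m$ that minimizes $\sum_i\norm{\pi(u_i)-r_i}^2\theta(\norm{r_i-q})$, and set $P_m(p)=\pi(0)$.

\medskip
We have written the constraints with weak inequalities, so that Step 1 always has a minimizer. If it has several, any one may be chosen, and our results hold for every choice. We will see that Step 2 is well posed for small $h$. The object of our study is the Hausdorff distance
\[
\err_m(R)=d_{\mathrm{Hausdorff}}\big(P_m(\MM),\MM\big).
\]

\begin{definition}
MMLS of degree $m$ has \textbf{exact order} $k$ on $\MM$ if there are $c,C,h_0>0$ such that $ch^k\le\err_m(R)\le Ch^k$ for every $R$ that satisfies the Sampling Assumptions with $h\le h_0$.
\end{definition}

\section{The Monge forms of a manifold}\label{sec:monge}

Near a point $p$, the manifold consists of the points $p+x+f^p(x)$, where $f^p$ maps a neighborhood of $0$ in $T_p$ into $N_p$.

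\begin{definition}
The $k$-th \textbf{Monge form} $f^p_k$ is the homogeneous part of degree $k$ in the Taylor expansion of $f^p$ at $0$. We call $\MM$ \textbf{$m$-exceptional} if $f^p_{m+1}=0$ for all $p\in\MM$.
\end{definition}

We usually omit $p$. Thus $f_0=f_1=0$ and $f_2(x)=\frac12\II(x,x)$, where $\II$ is the second fundamental form. A closed manifold is not an affine space, so it is never $1$-exceptional.

Let $A_\nu$ be the shape operator, $\langle A_\nu v,x\rangle=\langle\II(v,x),\nu\rangle$. We write $\partial_v$ for differentiation in the variable $x$, and $\nabla_v$ for covariant differentiation in the base point $p$. The two are linked by an identity which is the source of all the geometry below.

\begin{Lemma}[Moving the base point]\label{lem:rec}
If $\MM$ is smooth and $v\in T_p$, then
\begin{equation}\label{eq:transport}
\nabla_vf(x)=Df(x)\big[v-A_{f(x)}v\big]-\II(v,x).
\end{equation}
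In particular, for $k\ge2$,
\begin{equation}\label{eq:rec}
\partial_vf_{k+1}=\nabla_vf_k+\sum_{i+j=k+1}Df_i\big[A_{f_j}v\big].
\end{equation}
\end{Lemma}
\begin{proof}
Let $p(t)$ be a curve in $\MM$ with initial velocity $v$, and let $x(t)$ be a parallel tangent field along it. By the Gauss and Weingarten formulas, the curve $p(t)+x(t)+f^{p(t)}(x(t))$ has initial velocity
\[
\big(v-A_{f(x)}v\big)+\big(\II(v,x)+\nabla_vf(x)\big)\in T_p\oplus N_p.
\]
This curve lies in $\MM$, so its velocity is tangent to the graph of $f^p$ at $x$. That is \eqref{eq:transport}, and \eqref{eq:rec} is its part of degree $k$.
\end{proof}

\begin{remark}
Because of the sum in \eqref{eq:rec}, for $m\ge3$ the condition $f_{m+1}\equiv0$ differs from the higher order parallelism $\nabla^{m-1}\II=0$, which is studied in \cite{KN}.
\end{remark}

\begin{prop}\label{prop:span}
An $m$-exceptional manifold is real analytic, and its affine span has dimension at most $\binom{m+d}{d}-1$.
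\end{prop}
\begin{proof}
Parametrize a piece of $\MM$ as a graph $\iota(y)=(y,u(y))$, and let $p=\iota(y_0)$. Let $x(y)$ be the component of $\iota(y)-p$ in $T_p$. Its component in $N_p$ is then $f^p(x(y))$. Differentiating $k$ times at $y_0$, where $2\le k\le m+1$, gives
\begin{equation}\label{eq:chain}
P_{N_p}D^k\iota(y_0)=D^kf^p(0)[Dx,\dots,Dx]+S_k.
\end{equation}
Here $P_{N_p}$ is the orthogonal projection, and $S_k$ is a sum of values of $D^if^p(0)$, $2\le i<k$, on derivatives of $x$ of order less than $k$. By induction, $D^kf^p(0)$ is an analytic function of $Du,\dots,D^ku$ at $y_0$.

The map $P_{N_p}$ is invertible on $\{0\}\times\RR^{n-d}$. Hence, for $k=m+1$, Equation \eqref{eq:chain} expresses $D^{m+1}u$ as an analytic function of the lower derivatives. So $U=(u,Du,\dots,D^mu)$ satisfies $DU=\Xi(U)$ with $\Xi$ analytic. The function $t\mapsto U(y_0+te)$ solves an analytic differential equation with the parameter $e$, and therefore $U(y_0+e)$ is analytic in $e$.

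Next, let $V(y)$ be the span of the partial derivatives of $\iota$ of orders $1,\dots,m$. Its dimension is at most $\binom{m+d}{d}-1$. By \eqref{eq:chain} and induction, $V(y_0)$ contains $T_p$ and the values of $D^2f^p(0),\dots,D^mf^p(0)$. By the case $k=m+1$, it also contains the derivatives of $\iota$ of order $m+1$. On an open set where its dimension is maximal, $V$ is thus a vector bundle closed under differentiation, and so it is locally constant. An open piece of $\MM$ therefore lies in a translate of $V$. By analyticity, so does all of $\MM$.
\end{proof}

\section{Theoretical analysis of the error}\label{sec:theory}

Our goal in this section is Theorem \ref{thm:main}. After magnification, the leading part of the MMLS error becomes the MLS error for a polynomial on a net. We first show that this error cannot vanish, whatever the net. We then locate the minimizers of Step 1 and pass to the limit.

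\subsection{Polynomials that MLS does not reproduce}

If the weights did not move with $z$, the fitted polynomial would have degree $m$, and it could not agree with a polynomial of higher degree. The idea is that the weights may indeed be treated as variables independent of $z$.

\begin{Lemma}[Independence of the weights]\label{lem:indep}
Assume (W1). Let $\{x_i\}_{i\in I}$ be finitely many distinct points, let $\Omega_I=\bigcap_{i\in I}B_s(x_i)$, and let $w(z)=(w_i(z))_{i\in I}$. If a polynomial $\Phi(z,w)$ satisfies $\Phi(z,w(z))=0$ on a nonempty open subset of $\Omega_I$, then $\Phi=0$.
\end{Lemma}
\begin{proof}
We use induction on $\#I$. The case $I=\emptyset$, where $\Omega_I=\RR^d$, is trivial. The set $\Omega_I$ is convex. If $d=1$, then $\Phi(z,w(z))$ is analytic on it. If $d\ge2$, it is analytic on the connected set obtained by removing the points $x_i$. In both cases it vanishes on all of $\Omega_I$.

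Choose $z_0\in\partial\Omega_I$ that lies on exactly one sphere $\partial B_s(x_j)$, and at which the remaining weights $w'=(w_i)_{i\ne j}$ are analytic. For $d=1$ an endpoint will do. For $d\ge2$ the excluded points have $(d-1)$-dimensional measure zero. Note that $z_0\in\Omega_{I\setminus\{j\}}$.

Suppose that $\Phi\ne0$, and write $\Phi=\sum_{k\ge k_0}\Phi_k(z,w')w_j^k$ with $\Phi_{k_0}\ne0$. Dividing by $w_j(z)^{k_0}$, we obtain
\[
\Phi_{k_0}(z,w'(z))=\OO(w_j(z)),\qquad z\in B_s(x_j),\ z\to z_0.
\]
The right side vanishes to infinite order at $z_0$, and the left side is analytic there. Since $z$ may approach $z_0$ along an open set of directions, the left side has zero Taylor series, and it vanishes near $z_0$. The induction hypothesis gives $\Phi_{k_0}=0$, a contradiction.
\end{proof}

The next statement includes a lower order term, which will account for the tilt of $H$. With $\Lambda=0$, it says that MLS reproduces no homogeneous polynomial of degree above $m$ on any open set.

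\begin{prop}\label{prop:flat}
Let $X$ be a net, and let $g\ne0$ be a homogeneous polynomial map of degree $K>m$. Let $\ell(z)$ be the linear part of the affine least-squares fit, with the weights $w_i(z)$, to the values on $X$ of some fixed polynomial map. Let $\Lambda$ be a linear operator that takes such linear maps to polynomial maps of degree less than $K$. Then
\begin{equation}\label{eq:flat}
z\mapsto\EE_X[g+\Lambda\ell(z)](z)
\end{equation}
does not vanish identically on any nonempty open set.
\end{prop}
\begin{proof}
Taking a component, we may assume that $g$ is scalar. Suppose that \eqref{eq:flat} vanishes on a ball. Shrink the ball until $I=\{i: w_i(z)>0\}$ does not depend on $z$ in it.

Regard $w=(w_i)_{i\in I}$ as free variables. The normal equations of the fits of degrees $1$ and $m$ involve only \emph{moments}, that is, sums $\sum_iw_ix_i^\alpha$. They do not otherwise contain $z$. Let $D(w)$ be the product of the two Gram determinants, which is positive for positive weights. By Cramer's rule, $D(w)$ times the expression \eqref{eq:flat} equals
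\begin{equation}\label{eq:Phi}
\Phi(z,w)=-D(w)g(z)+\sum_{|\alpha|<K}D_\alpha(w)z^\alpha.
\end{equation}
Here $D$ and the $D_\alpha$ are homogeneous polynomials of the same degree $\nu$ in finitely many moments. We have $\Phi(z,w(z))=0$ on the ball. Fix a unit vector $e$ with $g(e)\ne0$.

In case (W1), Lemma \ref{lem:indep} gives $\Phi=0$, which contradicts \eqref{eq:Phi}.

In case (W2), let $\psi$ be the polynomial that agrees with $\phi$ on $[0,s)$. By analytic continuation, $\Phi(z,w)=0$ for $w_i=\psi(\norm{z-x_i})$ and all $z\in\RR^d$. Put $z=te$, divide by $t^K\psi(t)^\nu$, and let $t\to\infty$. Since $w_i/\psi(t)\to1$, we get $D(1,\dots,1)g(e)=0$, which is false.

In case (W3), homogeneity allows us to use the weights $\exp\big((2x_i\cdot z-\norm{x_i}^2)/s^2\big)$ instead. The moments are then entire functions of $z\in\mathbb C^d$, so $\Phi(z,w(z))=0$ on $\mathbb C^d$. On the line $z=\sqrt{-1}\,te$, $t\in\RR$, the moments are absolutely convergent trigonometric series in $t$. Hence $D$ and the $D_\alpha$ are bounded and almost periodic there. By \eqref{eq:Phi}, $D\to0$ as $t\to\infty$. An almost periodic function with this property is zero, whereas $D>0$ at $t=0$.
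\end{proof}

\begin{corollary}\label{cor:const}
There are $c_*,C_*>0$, depending only on $d,m,\delta,\phi$, such that for every net $X$ and every homogeneous polynomial map $g$ of degree $m+1$,
\[
c_*|g|\le\max_{\norm z\le1}\norm{\EE_X[g](z)}\le C_*|g|.
\]
\end{corollary}
\begin{proof}
By pairing with unit vectors, it suffices to treat scalar $g$ with $|g|=1$. The pairs $(X,g)$ then form a sequentially compact set. The middle expression is continuous on this set, and it is positive by Proposition \ref{prop:flat}.
\end{proof}

\begin{remark}
Some assumption on $\phi$ is needed. Let $X=\mathbb Z$, let $m$ be even, and let the weight be a centered B-spline of order at least $2m+2$. The sums $\sum_i(i-z)^kw_i(z)$ then vanish for odd $k\le2m+1$, and so $x^{m+1}$ is reproduced.
\end{remark}

\subsection{The local coordinate system}

The comparison with the tangent space that opens the next proof is taken from \cite{SL}; see also \cite{SRD}. In this subsection, implied constants may depend on $\MM$, $\phi$ and $\delta$.

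\begin{Lemma}[Position of the minimizers]\label{lem:step1}
Let the Sampling Assumptions hold, with $h$ small. For every $p\in\MM$ and every minimizer $(q,H)$ of Step 1, we have $\norm{q-p}=\OO(h^2)$, and the angle between $\GG H$ and $T_p$ is $\OO(h)$.
\end{Lemma}
\begin{proof}
The pair $(p,p+T_p)$ is admissible, and a ball of radius $th$ contains at most $(1+2t/\delta)^n$ samples. By \eqref{eq:federer}, it follows that $J(q,H)\le J(p,p+T_p)=\OO(h^4)$. Since $\phi>0$ on $[0,4]$, every sample within $4h$ of $q$ lies within $\OO(h^2)$ of $H$.

Choose $y\in R$ with $\norm{y-q}\le h$, and let $P^\perp$ be the orthogonal projection onto $(\GG H)^\perp$. Let the unit vector $v\in T_y$ maximize $\norm{P^\perp v}$, and call the maximum $\alpha$. There is a sample $r_i$ within $h$ of $y+\frac32hv+f^y(\frac32hv)$. It lies within $4h$ of $q$, and
\[
r_i-y=\tfrac32hv+e+\OO(h^2),\qquad e\in T_y,\quad\norm e\le h.
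\]
Therefore $\frac12h\alpha\le\norm{P^\perp(r_i-y)}+\OO(h^2)=\OO(h^2)$, and $\alpha=\OO(h)$.

Next, $\norm{p-y}\le\tau/2+h\le\tau$, so \eqref{eq:federer} gives $\dist(p-y,T_y)\le\frac12\norm{p-y}$. For small $h$, the projection of $p-y$ onto $\GG H$ thus has length at least $\frac12\norm{p-y}$. It equals the projection of $q-y$, because $p-q\perp H$. Hence $\norm{p-y}\le2h$. Consequently, $T_p$ makes an angle $\OO(h)$ with $T_y$, and so with $\GG H$. Finally,
\[
\norm{p-q}=\dist(p,H)\le\dist(y,H)+\norm{P^\perp(p-y)}=\OO(h^2).\qedhere
\]
\end{proof}

\subsection{The exact approximation order}

Consider samples $R_j$ with $h_j\to0$, and points $o_j\to o$ of $\MM$. Choose coordinates in which $o=0$ and $T_o=\RR^d\times\{0\}$. MMLS commutes with rigid motions. We may therefore move the $j$-th configuration, by a motion tending to the identity, so that $o_j$ goes to $0$ and its tangent space to $\RR^d$. Near $0$, the moved manifold $\MM_j$ is the graph of a function $F_j$. On a fixed ball, $F_j\to f^o$ in $C^{m+1}$, and also in $C^{m+2}$ if $\MM$ is smooth.

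The sets $R_j/h_j\subset\RR^n$ are $\delta$-separated. Passing to a subsequence, we may assume that they converge, and the limit $X$ is a net in $\RR^d$. For $z\in\RR^d$, put
\[
p_j=(h_jz,F_j(h_jz)),\qquad e_j(z)=P_m(p_j)-p_j.
\]

\begin{Lemma}[The magnified error]\label{lem:blow}
For each fixed $z$, Step 2 at $p_j$ is well posed for large $j$, and the following hold.
\begin{enumerate}
\item $h_j^{-m-1}e_j(z)\to\EE_X[f^o_{m+1}](z)$.
\item If $\MM$ is $m$-exceptional, then $h_j^{-m-2}e_j(z)$ is bounded. If in addition $\dist(z,X)<1$, then
\[
h_j^{-m-2}e_j(z)\to\EE_X[f^o_{m+2}+\Lambda\ell(z)](z).
\]
Here $\ell(z)$ is the linear part of the affine fit to $f^o_2$ on $X$ with the weights $w_i(z)$. The linear operator $\Lambda$ does not depend on $z$, and its values are homogeneous of degree $m+1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $K=m+1$ in the first case and $K=m+2$ in the second, where $\MM$ is smooth by Proposition \ref{prop:span}. Let $(q_j,H_j)$ be the chosen minimizer for $p_j$. By Lemma \ref{lem:step1}, $\GG H_j$ is the graph of a linear map $L_j=\OO(h_j)$.

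For small $L$, choose rotations $Q_L$ that take the graph of $L$ to $\RR^d$, depend smoothly on $L$, and satisfy $Q_0=I$. Near $0$, the manifold $Q_{L_j}\MM_j$ is the graph of a function $G_j$, and $G_j\to f^o$ in $C^K$ on a fixed ball. Let $G_{j,k}$ be its homogeneous Taylor terms at $0$. Every point $y=(u,\eta)$ of $Q_{L_j}\MM_j$ satisfies
\begin{equation}\label{eq:taylor}
\Big\Vert\eta-\sum_{k\le K}G_{j,k}(u)\Big\Vert\le\omega(\norm y)\norm y^K,
\end{equation}
where $\omega$ is bounded, independent of $j$, and tends to $0$ at $0$. Near the origin this is Taylor's theorem, and elsewhere it follows from the boundedness of $\MM$.

Write $Q_{L_j}r_i=(h_j\xi_i,\eta_i)$ and $Q_{L_j}p_j=(h_j\xi,\eta)$. Step 2 reproduces the first $d$ coordinates, and $Q_{L_j}p_j$ and $Q_{L_j}q_j$ agree in these coordinates. Hence
\[
Q_{L_j}e_j(z)=\Big(0,\ \sum_ia_i^j\eta_i-\eta\Big),
\]
where $a_i^j$ is given by \eqref{eq:shape} for the nodes $\xi_i$, the point $\xi$ and the weights $\theta(\norm{r_i-q_j})$. These converge to the points of $X$, to $z$ and to $w_i(z)$. All the weighted sums have uniformly small tails, by the separation of $R_j/h_j$ and the decay of $\phi$. In particular, the Gram matrices converge to an invertible matrix. The Taylor terms of degree at most $m$ are reproduced, so \eqref{eq:taylor} yields
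\begin{equation}\label{eq:expansion}
Q_{L_j}e_j(z)=\sum_{k=m+1}^{K}h_j^k\Big(\sum_ia_i^jG_{j,k}(\xi_i)-G_{j,k}(\xi)\Big)+o(h_j^K).
\end{equation}
As $G_{j,K}\to f^o_K$, the first claim follows.

Now let $\MM$ be $m$-exceptional. The term $G_{j,m+1}$ is a fixed smooth function of $L_j$ and of the $(m+1)$-jet of $F_j$ at $0$. For this jet and $L=0$, the value of the function is a Monge form of degree $m+1$, which is zero. Let $\Lambda$ be its derivative in $L$, taken at $L=0$ and at the jet of $f^o$. Then
\[
G_{j,m+1}=\Lambda L_j+o(h_j).
\]
With \eqref{eq:expansion}, this proves boundedness. It remains to show that $L_j/h_j\to\ell(z)$ when $\dist(z,X)<1$.

For an affine map $\beta:\RR^d\to\RR^{n-d}$, let $H_\beta$ be the graph of $u\mapsto h_j^2\beta(u/h_j)$, and let $q_\beta$ be the orthogonal projection of $p_j$ onto it. By Lemma \ref{lem:step1}, $H_j=H_{\beta_j}$ for a bounded sequence $\beta_j$. For $\beta$ in any bounded set, we have $\norm{q_\beta-p_j}=\OO(h_j^2)$. Since $\dist(z,X)<1$, the pair $(q_\beta,H_\beta)$ is admissible for large $j$. Moreover, uniformly for such $\beta$,
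\[
h_j^{-4}J(q_\beta,H_\beta)\to\sum_iw_i(z)\norm{f_2^o(x_i)-\beta(x_i)}^2,
\]
the tails being controlled by \eqref{eq:federer}. The limit has a unique minimizer, and so $\beta_j$ converges to it. The linear part of $\beta_j$ is $L_j/h_j$, which completes the proof.
\end{proof}

We can now prove the main result.

\begin{Theorem}[Saturation of MMLS]\label{thm:main}
Let the Sampling Assumptions hold. There is $h_0=h_0(\MM,m,\delta,\phi)>0$ such that the following is true for every sample $R$ with $h\le h_0$.
\begin{enumerate}
\item If $\MM$ is not $m$-exceptional, then
\[
c\,h^{m+1}\max_{p\in\MM}|f^p_{m+1}|\le\err_m(R)\le C\,h^{m+1}\max_{p\in\MM}|f^p_{m+1}|,
\]
where $c,C>0$ depend only on $d,m,\delta,\phi$.
\item If $\MM$ is $m$-exceptional, then $\err_m(R)\le C'h^{m+2}$, with $C'$ independent of $R$. If moreover $f_{m+2}\not\equiv0$, then the exact order is $m+2$.
\end{enumerate}
In particular, if the error is $o(h^{m+1})$ along one sequence of samples, then it is $\OO(h^{m+2})$ along every sequence.
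\end{Theorem}
\begin{proof}
Any sequence of samples with $h_j\to0$ and of points $o_j$ has a subsequence to which Lemma \ref{lem:blow} applies. Taking $z=0$, we see that Step 2 is well posed on all of $\MM$ for small $h$. Put $S(R)=\sup_p\norm{P_m(p)-p}$ and $\mu=\max_p|f^p_{m+1}|$. We prove the bounds for $S(R)$ first.

Suppose that $\mu>0$. We claim that for all small $h$,
\[
\tfrac12c_*\mu h^{m+1}\le S(R)\le2C_*\mu h^{m+1}.
\]
If the upper bound failed along a sequence, at points $o_j$, then Lemma \ref{lem:blow} with $z=0$ would contradict Corollary \ref{cor:const}. If the lower bound failed along a sequence, take $o_j=o$ with $|f^o_{m+1}|=\mu$. The lemma would give $\norm{\EE_X[f^o_{m+1}](z)}\le\frac12c_*\mu$ for all $z$, again contradicting the corollary.

Suppose that $\mu=0$. The boundedness statement of Lemma \ref{lem:blow}, with $z=0$, gives $S(R)=\OO(h^{m+2})$ in the same way. Let $f^o_{m+2}\ne0$, and assume that $S(R_j)/h_j^{m+2}\to0$ along a sequence with $h_j\to0$. Taking $o_j=o$, we find that $\EE_X[f^o_{m+2}+\Lambda\ell(z)](z)$ vanishes on the open set $\{\dist(z,X)<1\}$. This contradicts Proposition \ref{prop:flat}.

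Finally, we compare $S(R)$ with the Hausdorff distance. Clearly $\err_m(R)\le S(R)$. The vector $e=P_m(p)-p$ is orthogonal to $H$, so by Lemma \ref{lem:step1} its component in $N_p$ has length $(1-\OO(h))\norm e$. A point $y\in\MM$ nearest to $P_m(p)$ satisfies $\norm{y-p}\le2\norm e$. By \eqref{eq:federer}, the component of $y-p$ in $N_p$ has length at most $2\norm e^2/\tau$. Since $S(R)\to0$, we get $\dist(P_m(p),\MM)\ge\frac12\norm e$ for small $h$. Thus $\err_m(R)\ge\frac12S(R)$.
\end{proof}

Combining the theorem with Proposition \ref{prop:span}, we obtain the answer for data that fill many ambient dimensions.

\begin{corollary}
If the affine span of $\MM$ has dimension at least $\binom{m+d}{d}$, then MMLS of degree $m$ has exact order $m+1$ on $\MM$.
\end{corollary}

\section{The exceptional manifolds}\label{sec:class}

\subsection{Quadratic MMLS and symmetric submanifolds}

A submanifold is called \emph{symmetric} if it is invariant under the reflection in each of its affine normal spaces $p+N_p$. We quote the following theorem of Ferus \cite{Ferus74,Ferus80}; see also Str\"ubing \cite{Strubing}.

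\begin{Theorem}\label{thm:ferus}
For a smooth, closed, connected submanifold of $\RR^n$, the following are equivalent: $\nabla\II=0$; it is symmetric; it is congruent to a product of standardly embedded symmetric R-spaces, each with its own scale.
\end{Theorem}

Examples are the round spheres, the groups $SO(k)$ and $U(k)$ in their matrix spaces, the Grassmannians realized as sets of orthogonal projection matrices, and products of these.

\begin{Theorem}[MMLS on symmetric submanifolds]\label{thm:sym}
Quadratic MMLS has exact order $4$ on $\MM$ if $\MM$ is symmetric, and exact order $3$ otherwise. On a symmetric manifold, MMLS of degree $m$ has exact order $m+2$ for every even $m$, and $m+1$ for every odd $m$.
\end{Theorem}
\begin{proof}
For $k=2$, Equation \eqref{eq:rec} reads $\partial_vf_3=\nabla_vf_2$. A $2$-exceptional manifold is smooth, so it has $\nabla\II=0$, and it is symmetric by Theorem \ref{thm:ferus}. Conversely, on a symmetric manifold each $f^p$ is an even function, so all odd Monge forms vanish. By Theorem \ref{thm:main}, it remains to show that no $f_k$ with $k\ge2$ even vanishes identically in this case.

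Since $\nabla\II=0$, induction in \eqref{eq:rec} shows that each $f_k$ is obtained from $\II$ by products and contractions, and hence that $\nabla f_k=0$. At a point where $\II\ne0$, let the unit vector $e$ maximize $\norm{\II(e,e)}$. Write $\II(e,e)=\kappa\nu$, with $\kappa>0$ and $\norm\nu=1$. Maximality gives $A_\nu e=\kappa e$. We use \eqref{eq:rec} with $x=v=e$, together with Euler's identity. By induction, $f_k(e)=c_k\nu$, where
\[
c_0=c_1=0,\qquad c_2=\kappa/2,\qquad(k+1)c_{k+1}=\kappa\sum_{i+j=k+1}i\,c_ic_j\quad(k\ge2).
\]
Thus $c_k>0$ for all even $k\ge2$.
\end{proof}

\subsection{Hypersurfaces}

Let $n=d+1$. After choosing a unit normal, $f$ is scalar and there is a single shape operator $A$. Equation \eqref{eq:transport} becomes
\begin{equation}\label{eq:hyper}
\nabla_vf=\partial_vf-f\,\partial_{Av}f-\langle Av,x\rangle.
\end{equation}
On a dense open set, the distinct principal curvatures $\kappa_\alpha$ have locally constant multiplicities, and their eigenspaces $T_\alpha$ are smooth. We work in a smooth orthonormal eigenframe on a piece of this set. The component $x_\alpha\in T_\alpha$ of $x$ is called a \emph{block} of variables. Then
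\[
f_2=\sum_\alpha b_\alpha,\qquad b_\alpha=\tfrac12\kappa_\alpha\norm{x_\alpha}^2.
\]
Let $\Id_r$ be the span of the monomials that have degree at least $r$ in some block. Covariant differentiation changes at most one linear factor of a monomial, so it maps $\Id_r$ into $\Id_{r-1}$.

\begin{Lemma}\label{lem:blocks}
Suppose that $f_{m+1}=0$ on such a piece. Let $W_j$ be the part of degree $m+j$ of $f^j/j$. Then $W_j\in\Id_{m+4-j}$ for $1\le j\le m$. In particular, there are at most $m-1$ distinct nonzero principal curvatures.
\end{Lemma}
\begin{proof}
We have $W_1=0$, and we put $W_0=0$. Multiply \eqref{eq:hyper} by $f^{j-1}$ and take the part of degree $m+j$. For $v\in T_\alpha$, this gives
\[
\partial_v(V_j-\kappa_\alpha W_{j+1})=\nabla_vW_j+(j-1)\langle Av,x\rangle W_{j-1},
\]
where $V_j$ is the part of degree $m+j+1$ of $f^j/j$. By induction, the right side lies in $\Id_{m+3-j}$.

Consider a monomial of degree $m+j+1$ that is not in $\Id_{m+3-j}$. It involves at least two blocks $\alpha\ne\beta$, and its nonzero partial derivatives are not in $\Id_{m+3-j}$ either. Its coefficient therefore vanishes both in $V_j-\kappa_\alpha W_{j+1}$ and in $V_j-\kappa_\beta W_{j+1}$, and hence in $W_{j+1}$. This completes the induction.

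For $j=m$ we get $f_2^m\in\Id_4$. If there were $m$ distinct nonzero principal curvatures, then $f_2^m$ would contain a product of $m$ squares of variables from different blocks, which is not in $\Id_4$.
\end{proof}

\begin{Theorem}[Exceptional hypersurfaces]\label{thm:hyper}
Let $\MM$ be a hypersurface of dimension $d\ge2$.
\begin{enumerate}
\item If $\MM$ has $m$ distinct nonzero principal curvatures at some point, then MMLS of degree $m$ has exact order $m+1$.
\item For $m=1$ and $m=3$, the exact order is always $m+1$.
\item For $m=2$ and $m=4$, the exact order is $m+2$ if $\MM$ is a round sphere, and $m+1$ otherwise.
\end{enumerate}
\end{Theorem}
\begin{proof}
The hypothesis of the first claim is an open condition, so the claim follows from Lemma \ref{lem:blocks} and Theorem \ref{thm:main}. By Theorems \ref{thm:main} and \ref{thm:sym}, the other two follow if we show that an $m$-exceptional $\MM$ with $2\le m\le4$ is a sphere.

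Since $\MM$ is closed, $A$ is positive definite on some open set, for a suitable normal. If all points of this set are umbilic, then $\MM$ contains a piece of a sphere, and by analyticity it is a sphere. Otherwise, we may work on a piece with at least two blocks and all $\kappa_\alpha>0$, and we seek a contradiction. On this piece $f_2$ is irreducible over $\RR$, and each nonzero multiple of it depends on all the variables. By Lemma \ref{lem:blocks} with $m=2$, the form $f_3$ vanishes on no open subset. This settles $m=2$, and allows us to assume that $f_3\ne0$ at every point.

\medskip\noindent\emph{The case $m=3$.} Here $W_2=f_2f_3\in\Id_5$ is a sum of polynomials in single blocks. The part of $f_3$ that is odd in $x_\alpha$, multiplied by $f_2$, thus depends on $x_\alpha$ alone, and so it is zero. Then $f_3$ is even in every block, which is impossible for a nonzero cubic form.

\medskip\noindent\emph{The case $m=4$.} Here
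\[
W_2=f_2f_4+\tfrac12f_3^2\in\Id_6,\qquad W_3=f_2^2f_3\in\Id_5.
\]
Let $c_\alpha$, $c_{\alpha\beta}$ and $c_{\alpha\beta\gamma}$ be the parts of $f_3$ of degrees $(3)$, $(1,2)$ and $(1,1,1)$ in the indicated distinct blocks. The part of $W_3$ of degree $(3,3,1)$ is $2b_\alpha b_\beta c_{\alpha\beta\gamma}$, so $c_{\alpha\beta\gamma}=0$. The part of degree $(3,4)$ is $b_\beta^2c_\alpha+2b_\alpha b_\beta c_{\alpha\beta}$, and it vanishes too. Hence
\[
c_{\alpha\beta}=l_\alpha b_\beta,\qquad c_\alpha=-2l_\alpha b_\alpha,
\]
with a linear form $l_\alpha$ on $T_\alpha$ that does not depend on $\beta$. If there were three or more blocks, the part of degree $(1,4,2)$ would be $3l_\alpha b_\beta^2b_\gamma$. All the $l_\alpha$ would then vanish, and $f_3$ with them. So there are two blocks, and
\[
f_3=l_1(b_2-2b_1)+l_2(b_1-2b_2).
\]
The part of $W_2$ that is odd in $x_1$ vanishes. Hence $f_2=b_1+b_2$ divides $l_1l_2(b_2-2b_1)(b_1-2b_2)$, and by irreducibility $l_1l_2=0$. Relabeling and shrinking the piece, we may assume that $l_1\ne0$ and $l_2=0$.

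Now restrict the identity $\nabla_vf_2=\partial_vf_3$ to $x,v\in T_1$. It becomes
\[
\tfrac12v(\kappa_1)\norm x^2=-\kappa_1\big(l_1(v)\norm x^2+2l_1(x)\langle x,v\rangle\big).
\]
Thus $l_1(x)\langle x,v\rangle$ is a multiple of $\norm x^2$, which forces $\dim T_1=1$. Let $e$ be a unit field spanning $T_1$, and let a prime denote differentiation along $e$. Write $t=\langle x,e\rangle$ and $l_1=\lambda t$. The identity $\nabla_ef_2=\partial_ef_3$ reads
\[
\frac{\kappa_1'}{\kappa_1}b_1+\frac{\kappa_2'}{\kappa_2}b_2+(\kappa_1-\kappa_2)\,t\,\langle x,\nabla_ee\rangle=\lambda(b_2-6b_1).
\]
So $\nabla_ee=0$, $\nabla_eb_1=-6\lambda b_1$ and $\nabla_eb_2=\lambda b_2$. The cubic part of \eqref{eq:hyper} then gives
\[
\partial_ef_4=\nabla_ef_3+\kappa_1^2tf_2=t\big[(12\lambda^2-2\lambda'+\kappa_1^2)b_1+(\lambda^2+\lambda'+\kappa_1^2)b_2\big].
\]
We integrate in $t$, using $\partial_eb_1=\kappa_1t$, and obtain
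\[
\kappa_1f_4=\big(6\lambda^2-\lambda'+\tfrac12\kappa_1^2\big)b_1^2+(\lambda^2+\lambda'+\kappa_1^2)b_1b_2+(\text{a form in }x_2).
\]
Also, $\frac12\kappa_1f_3^2=\lambda^2b_1(b_2-2b_1)^2$. The part of degree $(4,2)$ of $\kappa_1W_2$ is therefore
\[
\big(3\lambda^2+\tfrac32\kappa_1^2\big)b_1^2b_2\ne0.
\]
This contradicts $W_2\in\Id_6$.
\end{proof}

\subsection{Plane curves}

For $d=1$ there is only one block, and the preceding argument gives nothing. In fact, the answer is different. Write $f=\sum_{k\ge2}c_kx^k$, let $\kappa$ be the signed curvature, and let a prime denote differentiation by arc length. Equation \eqref{eq:rec} becomes
\[
c_{k+1}=\frac{c_k'}{k+1}+\frac\kappa2\sum_{i+j=k+1}c_ic_j,
\]
and so
\begin{equation}\label{eq:coeffs}
c_2=\frac\kappa2,\qquad c_3=\frac{\kappa'}6,\qquad c_4=\frac{\kappa''+3\kappa^3}{24},\qquad c_5=\frac{\kappa'''+19\kappa^2\kappa'}{120}.
\end{equation}

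\begin{Theorem}[Exceptional plane curves]\label{thm:curves}
Among simple closed plane curves, none is $1$- or $3$-exceptional, and only circles are $2$-exceptional. Up to similarity, the $4$-exceptional curves are the circle and one curve $\Gamma_N$ for each integer $N\ge5$. The curve $\Gamma_N$ is star-shaped, has the symmetries of a regular $N$-gon, and has exactly $2N$ extrema of curvature. Quartic MMLS has exact order $6$ on it.
\end{Theorem}
\begin{proof}
The cases $m=1,2$ are clear from \eqref{eq:coeffs}. A nonzero solution of $\kappa''=-a\kappa^3$, with $a>0$, is periodic and has mean zero. A simple closed curve has total curvature $\pm2\pi$, so its curvature solves no such equation. This settles $m=3$.

For $m=4$, the condition is that $\kappa''+\frac{19}3\kappa^3$ be constant. By the last paragraph the constant is not zero. After scaling and a choice of orientation, we have
\begin{equation}\label{eq:ode}
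\kappa''=\tfrac{19}3(1-\kappa^3),\qquad(\kappa')^2=\tfrac{19}6P(\kappa),\qquad P(\kappa)=E+4\kappa-\kappa^4,
\end{equation}
with a constant $E\ge-3$. The value $E=-3$ gives the unit circle. For $E>-3$, the curvature oscillates between the two real roots $\kappa_-<\kappa_+$ of $P$. In one period, the tangent turns by
\[
\Theta(E)=2\sqrt{6/19}\int_{\kappa_-}^{\kappa_+}\frac{\kappa\,d\kappa}{\sqrt{P(\kappa)}}.
\]
We show in the Appendix that $\Theta$ decreases strictly from $2\pi/\sqrt{19}$ to $0$ on $(-3,\infty)$. A simple closed curve consisting of $N$ periods must have $\Theta(E)=2\pi/N$. This equation has exactly one solution if $N>\sqrt{19}$, that is, if $N\ge5$, and none otherwise.

Conversely, let $\Theta(E)=2\pi/N$, and consider the arc from a maximum of $\kappa$ to the next minimum. Its tangent angle $\vartheta$ starts at $0$, increases while $\kappa>0$, decreases if $\kappa$ becomes negative, and ends at $\pi/N$. If $\kappa_-<0$, then $P(\kappa)\ge\kappa_-^4-\kappa^4$ on $[\kappa_-,0]$. The decrease is thus less than $\int_0^1u(1-u^4)^{-1/2}du=\pi/4$. Hence $0<\vartheta<\pi/2$ after the initial point.

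Place the origin at the intersection of the normal lines at the two ends, and choose axes in which the unit tangent is $(-\sin\vartheta,\cos\vartheta)$. Along the arc, the second coordinate increases from $0$ and the first decreases. The arc ends on the line of angle $\pi/N$, at a point whose second coordinate is positive. So the arc lies in the first quadrant, and its polar angle increases strictly from $0$ to $\pi/N$. As $\kappa$ is even about its extrema, the curve continues by reflections in the two normal lines. The $2N$ copies of the arc form a simple, closed, star-shaped curve $\Gamma_N$.

Finally, $c_5\equiv0$ gives $c_6=\kappa(c_2c_4+\frac12c_3^2)$. At a point where $\kappa=1$ we have $\kappa''=0$, so $c_4=\frac18$ and $c_6>0$. By Theorem \ref{thm:main}, the exact order is $6$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection*{Spheres and other test cases}

For the unit sphere,
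\[
f(x)=1-\sqrt{1-\norm x^2}=\tfrac12\norm x^2+\tfrac18\norm x^4+\cdots.
\]
Quadratic MMLS does not reproduce the sphere, but its error there is of order $h^4$ instead of $h^3$. The same holds for $SO(3)\subset\RR^9$ and for the flat torus $S^1\times S^1\subset\RR^4$. On a non-spherical ellipsoid, or on a torus of revolution in $\RR^3$, the exact order is $3$. A convergence test on a symmetric submanifold therefore overstates the order of MMLS by one for every even degree.

The projective space $\{xx^T: x\in S^d\}$ is symmetric and spans the symmetric matrices of trace one. This affine space has dimension $\binom{d+2}2-1$, so the bound of Proposition \ref{prop:span} is attained for $m=2$ and every $d$.

\subsection*{Closed helices}

The rigidity found for $m=2$ fails for every larger even degree.

\begin{prop}
For every even $m\ge4$ and every $d\ge1$, there is a closed $d$-dimensional manifold that is not symmetric, and on which MMLS of degree $m$ has exact order $m+2$.
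\end{prop}
\begin{proof}
Consider the curve
\[
\gamma(t)=(\cos t,\ \sin t,\ \eps\cos\lambda t,\ \eps\sin\lambda t)\in\RR^4.
\]
It is an orbit of a one-parameter group of rotations, so it suffices to compute its Monge forms at $t=0$. Up to a constant factor, the tangent coordinate there is $x=\sin t+\eps^2\lambda\sin\lambda t$. Its local inverse $t(x)$ is odd. For $k\ge2$, the form $f_k$ vanishes exactly when the coefficient of $x^k$ in $\gamma(t(x))$ does.

Take $k=m+1$, which is odd. The two cosines are even in $x$ and do not contribute. Let $\Psi(\lambda,\eps)$ be the coefficient of $x^{m+1}$ in $\sin\lambda t(x)$. The corresponding coefficient of $\sin t(x)=x-\eps^2\lambda\sin\lambda t(x)$ is $-\eps^2\lambda\Psi$. So $f_{m+1}=0$ whenever $\Psi=0$. The classical expansion of $\sin(\lambda\arcsin x)$ gives
\[
\Psi(\lambda,0)=\frac{(-1)^{m/2}}{(m+1)!}\,\lambda(\lambda^2-1^2)(\lambda^2-3^2)\cdots\big(\lambda^2-(m-1)^2\big),
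\]
which has a simple zero at $\lambda=3$. By the Implicit Function Theorem, there is a continuous function $\lambda(\eps)$ with $\lambda(0)=3$ and $\Psi(\lambda(\eps),\eps)=0$.

Either $\lambda(\eps)=3$ for all small $\eps>0$, or the Intermediate Value Theorem applies. In both cases $\lambda(\eps)$ is rational for some arbitrarily small $\eps>0$. For these values $\gamma$ is periodic, and its image, being an orbit, is an embedded closed curve. It spans $\RR^4$, so it is not symmetric, by Proposition \ref{prop:span} with $m=2$. As $\eps\to0$, the coefficient of $x^{m+2}$ in $\cos t(x)$ tends to that in $\sqrt{1-x^2}$, which is not zero. Thus $f_{m+2}\ne0$ for small $\eps$, and Theorem \ref{thm:main} applies.

For $d\ge2$, take the product of this curve with $S^{d-1}$. The Monge forms of a product are the direct sums of those of its factors.
\end{proof}

For the same reason, $\Gamma_N\times S^{d-1}$ is $4$-exceptional and not symmetric, so the rigidity of Theorem \ref{thm:hyper} is already lost in codimension two.

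\begin{remark}
Two questions remain open. We do not know whether a closed manifold can be $m$-exceptional for an odd $m$. Nor do we know whether $f_{m+1}$ and $f_{m+2}$ can both vanish identically on a closed manifold, which is the only case in which Theorem \ref{thm:main} does not determine the exact order. By Section \ref{sec:class}, neither happens for $m\le2$, or for hypersurfaces with $m\le4$.
\end{remark}

\subsection*{Appendix A - Monotonicity of the Turning Angle}

We keep the notation of \eqref{eq:ode} and use the standard reduction of period integrals. For $E>-3$, put
\[
I_j=\oint\kappa^jP^{-1/2}\,d\kappa,\qquad Y_j=\oint\kappa^jP^{-3/2}\,d\kappa.
\]
The contour encircles $[\kappa_-,\kappa_+]$ and no other root of $P$, and is oriented so that $I_j=2\int_{\kappa_-}^{\kappa_+}\kappa^jP^{-1/2}d\kappa$. Then $\Theta=\sqrt{6/19}\,I_1$ and $dI_1/dE=-Y_1/2$.

Integrating the derivative of $\kappa^jP^{-1/2}$ over the contour gives $jI_{j-1}=2(Y_j-Y_{j+3})$. In particular, $Y_3=Y_0$. We also have $I_j=EY_j+4Y_{j+1}-Y_{j+4}$, and therefore $\frac{1-j}2I_j=EY_j+3Y_{j+1}$. For $j=0,1,2$, this reads
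\[
\tfrac12I_0=EY_0+3Y_1,\qquad0=EY_1+3Y_2,\qquad-\tfrac12I_2=EY_2+3Y_0.
\]
Eliminating $Y_0$ and $Y_2$, we obtain
\[
\frac{dI_1}{dE}=-\frac{3\,(3I_0+EI_2)}{4\,(27+E^3)}.
\]
Since $I_0,I_2>0$, this is negative for $E\ge0$. If $-3<E<0$, then $\kappa_->0$. By \eqref{eq:ode}, the mean of $\kappa^3$ over a period is $1$, so H\"older's inequality shows that the mean $I_2/I_0$ of $\kappa^2$ is at most $1$. Hence $3I_0+EI_2>0$ in this range as well, and $\Theta$ is strictly decreasing.

As $E\to-3$, the curvature tends to $1$, and the period tends to that of the linearized equation $u''=-19u$. Thus $\Theta\to2\pi/\sqrt{19}$. As $E\to\infty$, the substitution $\kappa=E^{1/4}u$ gives $I_1\to2\int_{-1}^1u(1-u^4)^{-1/2}du=0$.

\end{document}
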